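# Private Crowds Can Be Wise: A Differential Privacy Perspective on Generalized Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling an ensemble with a generalized mean of order $r\in[0,1]$ guarantees, at every point, a log-likelihood at least equal to the average log-likelihood of its members. Ensembles are also the standard tool for differentially private prediction, where existing aggregators give up this guarantee. We show that it can be kept exactly, on every outcome space, and we determine how many members this takes. Consider samplers that release $T$ adaptive samples under $(\varepsilon,\delta)$-differential privacy, each from a density that dominates the pointwise mean of order $r$ of the members. For $\varepsilon\le1$ and $\delta\le\varepsilon^2/3000$, the necessary and sufficient ensemble size is, up to universal constants,
$$
\frac1\varepsilon\left(\sqrt{T\log(1/\delta)}+\frac{(\varepsilon T/\delta)^r-1}{r}\right),
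$$
uniformly over $r\in[0,1]$. The bound involves no dimension, vocabulary size or logit range. The optimal sampler trims the generalized mean at a secret random level, and we prove that no memoryless pooling rule attains this size in all regimes. As a consequence, every density estimator yields a private sampler whose Kullback–Leibler risk is at most that of the estimator on one shard of the data.

## 1 Introduction

Predictive distributions are aggregated for two rather different reasons. The first is accuracy: a crowd of models tends to predict better than its typical member (Mattei and Garreau, 2025). The second is privacy: when each sensitive record influences a single model, the crowd can hide that record (Nissim et al., 2007; Papernot et al., 2017). Private text generation is a prominent example, with one copy of a language model per sensitive document (Amin et al., 2024).

On the side of accuracy, Razafindralambo et al. (2026) study the normalized generalized mean of order $r$, which runs from the product of experts ($r=0$) to the mixture ($r=1$). They show that $[0,1]$ is precisely the range where the aggregate $q$ of any densities $p^{(1)},\dots,p^{(k)}$ satisfies the *wisdom of crowds* inequality
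$$
\log q(x)\ \ge\ \frac1k\sum_{i=1}^k\log p^{(i)}(x)\qquad\text{for all }x. \tag{1}
$$

Privacy seems to be at odds with (1). The inequality has no slack: if all members report the same density, the aggregate must be that density, which leaves no room for noise. Its right-hand side also has unbounded sensitivity to a single member. Accordingly, private aggregators clip the members, shrink them towards a public model, or retain only a fraction of their probability mass.

In this work, we show that no such sacrifice is needed. Our results are the following.

- No normalized generalized mean is private with $\delta<1/k$. For one sample, however, an abstention option makes the interior order $r=1/\log(1/\delta)$ private with about $11\log(1/\delta)/\varepsilon$ members (Section 3.1).
- For every $r\in[0,1]$ and every number of adaptive samples, we construct a private sampler that dominates the mean of order $r$, and hence satisfies (1) exactly (Section 3.2). This is our main result.
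- Its ensemble size is optimal up to a universal constant, jointly in $r$, $T$, $\varepsilon$ and $\delta$. The lower bound already holds with two outcomes, so arbitrary densities are no harder than coins (Section 3.3).
- We deduce the largest order that privacy allows at no extra cost, and a general reduction from private sampling to non-private density estimation (Section 4).

## 2 Background and notations on private aggregation

Densities are taken with respect to a $\sigma$-finite measure $\mathrm dx$ on a space $\mathcal X$. We let $\bar{\mathcal X}=\mathcal X\cup\{\bot\}$, where the abstention symbol $\bot$ has unit mass. We write $\|\cdot\|_s$ for the $L^s$ norm on either space, and $a_+=\max(a,0)$.

### 2.1 Generalized power mean

For $a_1,\dots,a_k\ge0$, let $M_r(a)=(\frac1k\sum_ia_i^r)^{1/r}$, extended by continuity to zero entries and to $r\in\{0,\pm\infty\}$. Thus $M_0$ is the geometric mean. By the power mean inequality (Hardy et al., 1952, Chapter 2), $M_r$ is nondecreasing in $r$, also for unequal weights. Following Razafindralambo et al. (2026), we set
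$$
M_{k,r}(x)=M_r\big(p^{(1)}(x),\dots,p^{(k)}(x)\big),\qquad Z_{k,r}=\int M_{k,r},\qquad \mathring p_{k,r}=M_{k,r}/Z_{k,r}.
$$

For $r\in[0,1]$, we use the deformed logarithm
$$
\Lambda_r(y)=\frac{y^r-1}{r},\qquad \Lambda_0=\log .
$$
It is nondecreasing in $y$ and in $r$, concave in $y$, and convex in $\log y$. It satisfies $\Lambda_r(y)\le y-1$, and $y^r\le1+\Lambda_r(y)$ for $y\ge1$. It also linearizes the mean: for $c>0$,
$$
\Lambda_r\big(M_r(a)/c\big)=\frac1k\sum_{i=1}^k\Lambda_r(a_i/c). \tag{2}
$$

### 2.2 Private and reliable samplers

A *member* maps each query, such as an image or a prompt, to a density on $\mathcal X$. In each of $T$ rounds, an analyst chooses a query, possibly depending on earlier outputs. A *sampler* sees the $k$ resulting densities and releases one point $x_t\in\mathcal X$. It may keep a hidden state. Two ensembles are *neighbors* if they differ in one member, which may be replaced arbitrarily.

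**Definition 2.1 (Differential privacy; Dwork et al., 2006).** A sampler is *$(\varepsilon,\delta)$-private* if, for every analyst and all neighbors, the laws $P,P'$ of the two transcripts satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$.

**Definition 2.2 (Reliability of order $r$).** A sampler is *$r$-reliable* if, in every round and conditionally on the transcript so far, the law of $x_t$ dominates the measure $M_{k,r}(x)\,\mathrm dx$ formed from the current densities.

Reliability of order $0$ is exactly (1). Larger orders are stronger, since they also secure the gain $\log(M_{k,r}/M_{k,0})\ge0$. Order $1$ forces the mixture, and larger orders are impossible because $Z_{k,r}$ can exceed one. For $r\in[0,1]$, reliability implies *unanimity*: when all members report $p$, the output has law exactly $p$.

Our samplers first draw from a density on $\bar{\mathcal X}$. If they obtain $\bot$, they release a draw from an arbitrary public density. This step only adds mass on $\mathcal X$, and the analyst could perform it alone. It is therefore enough to prove reliability and privacy for the outputs in $\bar{\mathcal X}$. By conditioning on the analyst's randomness, we may take the analyst to be deterministic.

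**Standing assumptions.** Throughout, $T\ge1$, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^2/3000$. We write
$$
L=\log\frac1\delta,\qquad z=\frac{\varepsilon T}{\delta},\qquad \Phi_r=\frac{\sqrt{TL}+\Lambda_r(z)}{\varepsilon}.
$$
Note that $L\ge8$ and $\Lambda_r(z)\ge\log z\ge L/2$.

### 2.3 Related work

Private prediction was formalized by Dwork and Feldman (2018), and private sampling by Raskhodnikova et al. (2021). For language models, Amin et al. (2024) and Romijnders et al. (2026) pool geometrically after clipping logits or log-probabilities. Flemings et al. (2024) pool linearly after moving each member towards a public model. Both operations can alter even a unanimous ensemble, so these methods do not satisfy (1). Vyas et al. (2023) use the orders $0$ and $-\infty$ for a copyright criterion weaker than privacy.

The closest work is Hot PATE (Cohen et al., 2023), whose guarantees are also free of the vocabulary size. For one private sample, it ensures that an outcome given probability at least $a$ by $c\ge4L/\varepsilon$ members receives probability $\Omega(ac/k)$. This serves small minorities of members, which is not our aim. It does not imply (1), since its constant factor allows a constant loss of log-likelihood on every sample.

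The quantity $\sqrt{TL}/\varepsilon$ is familiar as the cost of answering $T$ counting queries (Steinke and Ullman, 2016). Dagan and Kur (2020) attain it with independent bounded noise when $L$ is somewhat smaller than $T$. They also show that unimodal noise of this kind fails when $L$ is close to $T$. Proposition 3.3 is an analogue of that obstruction.

Our proofs borrow several ideas. Abstaining on unstable inputs goes back to Dwork and Lei (2009). Absorbing a changed record by one more deletion underlies the shifted inverse mechanism (Fang et al., 2022). One hidden scale shared by many answers appears in the $K$-norm mechanism (Hardt and Talwar, 2010). Our composition argument combines moment accounting (Abadi et al., 2016) with truncation in the manner of Fuk and Nagaev (1971).

## 3 Privacy guarantees for generalized mean aggregation

We begin with a single sample, where a small change to $\mathring p_{k,r}$ suffices. We then construct the general sampler, and finally prove that smaller ensembles must fail.

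### 3.1 Is the normalized mean already private?

It is not, for any order. Publishing one random member in full already achieves $\delta=1/k$, and the normalized mean does no better.

**Proposition 3.1 (Normalized means leak).** *Let $k\ge2$, $\mathcal X=\{1,\dots,k\}$ and $r\in[-\infty,+\infty]$. If one draw from $\mathring p_{k,r}$ is $(\varepsilon,\delta)$-private, then $\delta\ge1/k$.*

*Proof.* For $r>0$, let $p^{(i)}$ be the point mass at $i$. For $r\le0$, let all members be uniform. In both cases $\mathring p_{k,r}(1)=1/k$. After replacing $p^{(1)}$ by the point mass at $2$, this probability is zero. ∎

For $0<r<1$, the leak is inflated by the normalization: the exposed outcome has mass only $k^{-1/r}$ before division by $Z_{k,r}$. This suggests abstaining when $Z_{k,r}$ is very small. Define a density on $\bar{\mathcal X}$ by
$$
q(x)\propto M_{k,r}(x)\quad(x\in\mathcal X),\qquad q(\bot)\propto\big(1-Z_{k,r}^{\,r}\big)^{1/r}. \tag{3}
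$$

**Proposition 3.2 (One private sample).** *Let $0<r\le1$. The rule (3) is $r$-reliable, and its laws $Q,Q'$ on neighbors satisfy*
$$
Q(E)^r\le Q'(E)^r+4/k\qquad\text{for every event }E.
$$
*For $r=1/L$ and $k\ge4e(1+L/\varepsilon)$, one draw is $(\varepsilon,\delta)$-private. For this order, the rule abstains with probability at most $\delta$ whenever $Z_{k,r}\ge\delta^{1/4}$.*

*Proof.* All norms are in $L^{1/r}$. Let $u_i=(p^{(i)})^r$ and $\bar u=\frac1k\sum_iu_i$, so that $\|u_i\|=1$ and $\rho:=\|\bar u\|=Z_{k,r}^{\,r}\le1$. Let $v$ equal $\bar u$ on $\mathcal X$ and $1-\rho$ at $\bot$. Then $N:=\|v\|\in[2^{r-1},1]$, and $q=(v/N)^{1/r}\ge M_{k,r}$ on $\mathcal X$.

Suppose member $i$ is replaced, and mark the new quantities with primes. We have $v-v'\le u_i/k$ on $\mathcal X$ and $v-v'\le1/k$ at $\bot$. Hence $\|(v-v')_+\|\le2^r/k$. By symmetry, $N'\le N+2^r/k$. Therefore
$$
Q(E)^r=\frac{\|v\mathbf 1_E\|}{N}\le\frac{N'Q'(E)^r+2^r/k}{N}\le Q'(E)^r+\frac4k .
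$$

Now let $r=1/L$. If $Q(E)>\delta$, then $Q(E)^r>1/e$, so $4/k\le Q(E)^r/(1+L/\varepsilon)$. Rearranging gives $Q(E)\le(1+\varepsilon/L)^LQ'(E)\le e^\varepsilon Q'(E)$. Finally, $Z_{k,r}\ge\delta^{1/4}$ means $\rho\ge e^{-1/4}$, and then $q(\bot)\le(e^{1/4}-1)^L\le\delta$. ∎

For instance, $162$ members suffice for $\varepsilon=1$ and $\delta=10^{-6}$, on any space. Conditionally on not abstaining, the sample has law exactly $\mathring p_{k,r}$.

### 3.2 When can a crowd be both private and reliable?

Generic composition of Proposition 3.2 loses logarithmic factors. The following theorem removes them, for all orders at once.

**Theorem 3.1 (Private wisdom of crowds).** *Let $r\in[0,1]$ and $k\ge5000\,\Phi_r$. On every space $\mathcal X$, the sampler defined below is $r$-reliable and $(\varepsilon,\delta)$-private over $T$ adaptive rounds. In particular, (1) holds in every round.*

**The trimmed generalized mean.** Let $s=\min(2,1/r)$, with $s=2$ when $r=0$, and let $K=\lfloor k/2\rfloor$. For a nonempty set $S$ of members and an integer level $1\le J\le K$, put
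$$
m_S(x)=M_r\big((p^{(i)}(x))_{i\in S}\big)^{1/s},\qquad w_J(S)=(J-k+|S|)_+,\qquad R_J(x)=\max_S\,w_J(S)\,m_S(x).
$$
Each outcome may thus discard fewer than $J$ members, at a price linear in their number. The best set of each size consists of the largest values, so $R_J(x)$ is computed by one sort. Define on $\bar{\mathcal X}$
$$
v_J=R_J\ \text{ on }\mathcal X,\qquad v_J(\bot)=\big(5J-4K-\|R_J\|_s\big)_+,\qquad q_J=\big(v_J/\|v_J\|_s\big)^s .
$$

**The sampler.** Let $n=\lceil3L/\varepsilon\rceil$. Before the first round, draw a secret level $J\in\{K-n,\dots,K\}$ with probabilities $\pi_J\propto e^{-\varepsilon J/2}$. In every round, sample from the density $q_J$ built from the current member densities.

The key property is that raising the level by one compensates for the replacement of any member. The same shift works in every round, so its privacy cost is paid only once.

**Lemma 3.1 (One level absorbs one member).** *Let $k\ge100$ and $K-k/100\le J\le K$. Then $q_J\ge M_{k,r}$ on $\mathcal X$.*

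*Suppose moreover that $J<K$. Let $q=q_J$, let $q'$ be the density of level $J+1$ of a neighbor, and set $\eta=80/k$. There is a function $Y\ge1$ with $\mathbb E_qY\le2$ such that*
$$
\big\|q^{1/s}-q'^{1/s}\big\|_s\le\eta,\qquad\text{and}\qquad 1-\frac{q'}{q}\le\eta\big(1+\Lambda_r(Y)\big)\quad\text{on }\{q>0\}. \tag{4}
$$

*Proof.* Let $u_l=(p^{(l)})^{1/s}$, so that $\|u_l\|_s=1$. The function $m_S$ is the mean of order $rs\le1$ of $(u_l)_{l\in S}$. For $i\in S$ and $|S|\ge2$, it is also the weighted mean of that order of $m_{S\setminus i}$ and $u_i$. The power mean inequality and the definition of $w_J$ give
$$
m_S\le\frac1{|S|}\sum_{l\in S}u_l,\qquad m_S\le m_{S\setminus i}+\frac{u_i}{|S|},\qquad \frac{w_J(S)}{|S|}\le\frac Jk\le\frac12. \tag{5}
$$

*Reliability.* By (5), $R_J\le\frac Jk\sum_lu_l$, so $\|R_J\|_s\le J$. Since $K\ge0.49k$, we have $0.44k\le5J-4K\le J$. Hence $\|R_J\|_s+v_J(\bot)\in[0.44k,J]$. As $1\le s\le2$,
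$$
0.3k\le N:=\|v_J\|_s\le J. \tag{6}
$$
Taking $S$ to be the whole ensemble gives $q_J\ge(R_J/J)^s\ge M_{k,r}$.

*The norm bound.* Let $i$ be the replaced member. Write $R,v,N$ for the first ensemble at level $J$, and $R',v',N'$ for the neighbor at level $J+1$.

At a point where $R>R'$, let $S$ attain the maximum in $R$. Then $i\in S$, since otherwise $R'\ge R$. As $w_{J+1}(S\setminus i)=w_J(S)$, (5) yields
$$
R'\ge w_J(S)\,m_{S\setminus i}\ge R-u_i/2. \tag{7}
$$

At a point where $R'>R$, let $S$ attain the maximum in $R'$, with weight $w\ge1$, and let $S_0=S\setminus\{i\}$. Then $|S_0|\ge k-J-1\ge k/2$ and $w_J(S_0)\ge w-2$. By (5), $R'\le w\,m_{S_0}+u_i'/2$, whether or not $i\in S$. Hence
$$
R'-R\le2m_{S_0}+\frac{u_i'}2\le\frac4k\sum_lu_l+\frac{u_i'}2 .
$$

Consequently, $\|(R-R')_+\|_s\le1/2$ and $\|(R'-R)_+\|_s\le9/2$. The threshold $5J-4K$ increases by $5$ with the level, so
$$
0\le v'(\bot)-v(\bot)\le11/2,\qquad \|v-v'\|_s\le11 .
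$$
With (6), this gives $\|v/N-v'/N'\|_s\le22/N\le74/k$, which proves the first part of (4).

*The pointwise bound.* Let $Y=\max(1,p^{(i)}/q)$ on $\mathcal X\cap\{q>0\}$, and $Y=1$ elsewhere. Then $\mathbb E_qY\le2$. We claim that, on $\{q>0\}$,
$$
(v'/v)^s\ge1-\frac{4+6\Lambda_r(Y)}k. \tag{8}
$$
This is clear where $v'\ge v$, which includes $\bot$. Elsewhere, take $S$ as in (7), and put $\mu=m_S^s>0$ and $\mu_-=m_{S\setminus i}^s$. By (2),
$$
(|S|-1)\,\Lambda_r(\mu_-/\mu)+\Lambda_r(p^{(i)}/\mu)=0 .
$$
Here $|S|-1\ge k/2$, because $w_J(S)\ge1$. By (6), $\mu\ge(R/J)^s=q\,(N/J)^s\ge q/3$. Using (7) and $\Lambda_r(y)\le y-1$, we obtain
$$
(v'/v)^s\ge\frac{\mu_-}\mu\ge1+\Lambda_r(\mu_-/\mu)\ge1-\frac2k\Lambda_r(3Y).
$$
Since $\Lambda_r(3Y)=\Lambda_r(3)+3^r\Lambda_r(Y)\le2+3\Lambda_r(Y)$, (8) follows.

Finally, $(N/N')^s\ge1-22/N'\ge1-74/k$. Combining this with (8) gives $q'/q\ge1-(78+6\Lambda_r(Y))/k$. ∎

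For $r>0$, the bounds (4) allow a heavy-tailed privacy loss, which may even be infinite. They nevertheless compose well. The next lemma is proved in Appendix A.

**Lemma 3.2 (Composition).** *Let $Q,Q'$ be laws on $\bar{\mathcal X}^T$. Suppose that, after every history, their conditional densities $q,q'$ satisfy (4) for some $Y\ge1$ with $\mathbb E_qY\le2$. Suppose also that*
$$
\eta\big(1+\Lambda_r(z)\big)\le\frac\varepsilon{16}\qquad\text{and}\qquad\Big(\frac{16L\eta}\varepsilon\Big)^s\le\frac L{14T}. \tag{9}
$$
*Then $Q(E)\le e^{\varepsilon/2}Q'(E)+\delta/2$ for every event $E$.*

*Proof of Theorem 3.1.* We have $k\ge2500L/\varepsilon$, so $n\le k/100$ and Lemma 3.1 applies to every level in use. The sampler is $r$-reliable conditionally on $J$, and remains so after averaging over $J$ given the transcript.

With $\eta=80/k$, the conditions (9) read
$$
\varepsilon k\ge1280\big(1+\Lambda_r(z)\big)\qquad\text{and}\qquad\varepsilon k\ge1280\,L\,(14T/L)^{1/s}.
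$$
The first holds because $\Lambda_r(z)\ge1$. For $r\le1/2$, we have $s=2$, and the second holds because $1280\sqrt{14}<5000$. For $r>1/2$, the second follows from the first. Indeed, $\varepsilon/\delta\ge\sqrt{3000/\delta}\ge14L$, so
$$
L(14T/L)^r\le(14TL)^r\le z^r\le1+\Lambda_r(z).
$$

Fix an analyst and two neighbors. Let $Q_J,Q'_J$ be the laws of their transcripts at level $J$. Lemmas 3.1 and 3.2 give $Q_J(E)\le e^{\varepsilon/2}Q'_{J+1}(E)+\delta/2$ for $J<K$. Moreover, $\pi_J=e^{\varepsilon/2}\pi_{J+1}$ and $\pi_K\le e^{-\varepsilon n/2}\le\delta/2$. Therefore
$$
\sum_J\pi_JQ_J(E)\le\delta+e^\varepsilon\sum_{J<K}\pi_{J+1}Q'_{J+1}(E)\le\delta+e^\varepsilon\sum_J\pi_JQ'_J(E).\qquad∎
$$

### 3.3 Failure cases for smaller crowds

We now assume that $\mathcal X$ contains two disjoint sets of finite positive measure.

**Theorem 3.2 (Optimality of the ensemble size).** *Let $r\in[0,1]$. If some sampler with $k$ members is $r$-reliable and $(\varepsilon,\delta)$-private over $T$ rounds, then $k\ge\Phi_r/101$.*

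The proof, given in Appendix B.1, compares a unanimous ensemble with one that contains a single dissenter. Two different examples account for the two terms of $\Phi_r$.

**The dissenter is exposed by a rare outcome.** Suppose that the crowd gives an outcome probability $1/z$, and that the dissenter is certain of it. Reliability multiplies its probability by at least $1+\Lambda_r(z)/k$, whereas privacy only tolerates a factor $1+O(\varepsilon)$.

**The dissenter is exposed by a common outcome.** If the crowd reports a fair coin, the dissenter forces a bias of order $1/k$. This bias accumulates over the rounds and requires $k\gtrsim\sqrt{TL}/\varepsilon$.

Call a sampler *memoryless* if it applies one fixed pooling rule independently in each round. The next result, proved in Appendix B.2, shows that such rules cannot replace our sampler.

**Proposition 3.3 (Memoryless pooling is suboptimal).** *Every memoryless sampler that is $0$-reliable and $(\varepsilon,\delta)$-private over $T$ rounds satisfies*
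$$
k\ge\big(1+\lfloor\log_2T\rfloor\big)\,\big\lfloor L/(8\varepsilon)\big\rfloor .
$$

When $T$ is of order $L$, this bound has order $(L\log L)/\varepsilon$, while $\Phi_0$ has order $L/\varepsilon$.

## 4 Consequences

### 4.1 Which order should a private crowd use?

The guarantee $q\ge M_{k,r}$ improves with $r$. By Theorems 3.1 and 3.2, order $r$ costs only a constant factor more members than the basic inequality (1) precisely when
$$
\Lambda_r(\varepsilon T/\delta)=O\big(\sqrt{TL}+L\big).
$$
For one sample, this means $r=O(1/L)$, the scale used in Proposition 3.2.

For many samples, fix $\varepsilon$ and $r$, and let $\delta=T^{-a}$ with $a>0$. As $T\to\infty$, the optimal ensemble size is
$$
T^{\max\{1/2,\ (1+a)r\}+o(1)} .
$$
There is therefore a critical order $r^\star=1/(2+2a)$, strictly between the product and the mixture. Up to $r^\star$, a stronger guarantee does not change the exponent. Beyond it, the cost grows polynomially, and the mixture itself requires $\Theta(T/\delta)$ members.

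### 4.2 Every density estimator yields a private sampler

**Corollary 4.1 (Private sampling from non-private estimation).** *Suppose that an estimator trained on $m$ independent draws from $p^\star$ returns a density $\hat p$ with $\mathbb E\,\mathrm{KL}(p^\star\|\hat p)\le\mathcal R(m)$. Let $k=\lceil5000\,\Phi_0\rceil$. From $km$ draws, one can release $T$ points that are $(\varepsilon,\delta)$-private with respect to each record, and whose joint law $Q$ given the data satisfies*
$$
\frac1T\,\mathbb E\,\mathrm{KL}\big((p^\star)^{\otimes T}\,\|\,Q\big)\le\mathcal R(m).
$$

*Proof.* Train one member on each of $k$ disjoint shards, and apply Theorem 3.1 with $r=0$. Changing one record changes one member. The joint density of the output is at least $\prod_tM_{k,0}(x_t)$, so the divergence is at most $\frac Tk\sum_i\mathrm{KL}(p^\star\|p^{(i)})$. It remains to take expectations. ∎

No boundedness, stability or parametric assumption is made on $p^\star$ or on the estimator.

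## 5 Conclusion

We showed that the wisdom of crowds in log-likelihood is compatible with differential privacy, with no error term and on arbitrary outcome spaces. We also determined the required ensemble size, up to universal constants, across the whole interval $r\in[0,1]$.

Three limitations should be kept in mind. Privacy covers the released samples, and not the numerical values of the aggregated density. The benchmark is the members themselves, so the statistical cost of splitting the data among them remains. Finally, the constants in Theorem 3.1 are large and have not been optimized. Finding the sharp constants and evaluating the trimmed mean on language models are natural next steps.

# Supplementary Material

The remaining proofs are organized as follows.

- Appendix A proves the composition lemma of Section 3.2.
- Appendix B proves the two lower bounds of Section 3.3.

## A Composition with heavy-tailed privacy losses

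We prove Lemma 3.2. Set $\lambda=4L/\varepsilon\ge1$ and $\gamma=\eta(1+\Lambda_r(z))\le\varepsilon/16$. Fix a history, with conditional densities $q,q'$, and let $d=1-q'/q$ on $\{q>0\}$.

**Truncation.** Define the sub-density $\tilde q=\min\big(q,\,q'/(1-\gamma)\big)$. By (4) and the concavity of $\Lambda_r$,
$$
d-\gamma\le\eta\big(\Lambda_r(Y)-\Lambda_r(z)\big)\le\eta z^{r-1}Y .
$$
Since $\eta z^r\le\gamma$, the mass removed is
$$
\int(q-\tilde q)=\frac{\mathbb E_q(d-\gamma)_+}{1-\gamma}\le4\eta z^{r-1}\le\frac{4\gamma}z\le\frac\delta{4T}. \tag{10}
$$

**A moment bound for one round.** Let $I=\int\tilde q\,(\tilde q/q')^\lambda$, where the integrand is zero when $\tilde q=0$. Since $q$ and $q'$ both integrate to one,
$$
I-1=\int\varphi,\qquad\varphi=\tilde q\,(\tilde q/q')^\lambda-q-\lambda(q-q').
$$
We bound $\varphi$ on three regions, ignoring points where $q=q'=0$. Write $\Delta=|q^{1/s}-q'^{1/s}|^s$, so that $\int\Delta\le\eta^s$. As $1\le s\le2$, we have $\min(y,y^2)\le y^s$ for $y\ge0$, and $1-y\le2(1-y^{1/s})$ for $y\in[0,1]$.

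*Region 1: $q\le q'$.* With $y=q/q'$, we have $\varphi=q'\,[\,y^{\lambda+1}-y+\lambda(1-y)\,]$. The bracket is at most $\lambda(1-y)$. By Taylor's formula at $y=1$, it is also at most $\lambda^2(1-y)^2$. Hence
$$
\varphi\le q'\lambda^s(1-y)^s\le(2\lambda)^s\Delta .
$$

*Region 2: $0<d\le1/(2\lambda)$.* Using $\tilde q\le q$ and $(1-d)^\lambda\ge1-\lambda d$,
$$
\varphi\le q\Big(\frac1{1-\lambda d}-1-\lambda d\Big)\le2q(\lambda d)^2\le2q(\lambda d)^s\le2(2\lambda)^s\Delta .
$$

*Region 3: $d>1/(2\lambda)$.* Put $f(y)=2\lambda\eta(1+\Lambda_r(y))$ and $y_1=(4\lambda\eta)^{-s}$. Then
$$
\varphi\le q\,\big(1-\min(d,\gamma)\big)^{-\lambda}\le q\,e^{2\lambda\min(d,\gamma)}\le q\,e^{f(\min(Y,z))}.
$$
Since $r\le1/s$, we have $1+\Lambda_r(y)\le1+\Lambda_{1/s}(y)\le2y^{1/s}$, and so $f(y)\le(y/y_1)^{1/s}$. In particular, $f(y_1)\le1$. In this region $f(Y)\ge2\lambda d>1$, which forces $Y>y_1$.

We claim that, for every $y\ge y_1$,
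$$
\frac{e^{f(\min(y,z))}}y\le\max\Big(\frac e{y_1},\frac{e^{f(z)}}z\Big).
$$
This is immediate for $y\ge z$. For $y_1\le y\le z$, it holds because $f(y)-\log y$ is convex in $\log y$, and so is largest at an endpoint.

Now $f(z)=2\lambda\gamma\le L/2$, so $e^{f(z)}/z\le\sqrt\delta/(\varepsilon T)\le1/(50T)$. Using $\mathbb E_qY\le2$, the integral of $\varphi$ over Region 3 is at most $2e/y_1+1/(25T)$.

Regions 1 and 2 together contribute at most $2(2\lambda\eta)^s\le1/y_1$. The second condition in (9) says that $1/y_1\le L/(14T)$. Hence
$$
I\le1+\frac7{y_1}+\frac1{25T}\le\exp\Big(\frac{L/2+1/25}T\Big). \tag{11}
$$

**Combining the rounds.** Identify laws with their joint densities, and let $\tilde Q=\prod_t\tilde q(x_t\mid x_{<t})$. Then $\tilde Q\le Q$, and by (10) the total mass of $\tilde Q$ is at least $1-\delta/4$. Integrating out $x_T,\dots,x_1$ in turn and using (11) gives
$$
\int\tilde Q\,(\tilde Q/Q')^\lambda\le e^{L/2+1/25}.
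$$
Since $\lambda\varepsilon/2=2L$, Markov's inequality shows that the set $\{\tilde Q>e^{\varepsilon/2}Q'\}$ has $\tilde Q$-mass at most $e^{1/25}\delta^{3/2}\le\delta/4$. For every event $E$, we conclude that
$$
Q(E)\le\tilde Q(E)+\delta/4\le e^{\varepsilon/2}Q'(E)+\delta/2.\qquad∎
$$

## B Lower bounds on the ensemble size

Let $A_0,A_1\subset\mathcal X$ be disjoint sets of finite positive measure. For $\alpha\in[0,1]$, let $p_\alpha$ be the density that spreads mass $\alpha$ uniformly on $A_1$ and mass $1-\alpha$ uniformly on $A_0$. We call an output in $A_1$ a *success*. In all examples, the analyst repeats the same query.

### B.1 Arbitrary samplers

We prove Theorem 3.2. Let $P$ be the law of the transcript when all members report $p_\alpha$. Let $P'$ be its law when one of them reports $p_1$ instead.

By unanimity, successes under $P$ are independent with probability $\alpha$. Under $P'$, reliability makes the conditional probability of success at least
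$$
\alpha'=M_r(1,\alpha,\dots,\alpha)
$$
in every round. By sequential coupling, the number of successes under $P'$ stochastically dominates a binomial variable with parameters $T$ and $\alpha'$.

**The rare outcome.** Take $\alpha=1/z$, and put $a=T\alpha=\delta/\varepsilon\le\varepsilon/3000$. Let $E$ be the event that some success occurs. Then $P(E)\le a$, so privacy gives
$$
P'(E)\le e^\varepsilon a+\delta\le(1+3\varepsilon)a .
$$
On the other hand, $P'(E)\ge1-(1-\alpha')^T\ge T\alpha'/(1+T\alpha')$. If $\alpha'\ge(1+5\varepsilon)\alpha$, this is at least $(1+5\varepsilon)a/(1+6a)>(1+3\varepsilon)a$, a contradiction. Hence, by (2),
$$
\frac{\Lambda_r(z)}k=\Lambda_r(\alpha'/\alpha)\le\frac{\alpha'}\alpha-1<5\varepsilon. \tag{12}
$$

**The common outcome.** We show that
$$
\sqrt{TL}\le96\,\varepsilon k. \tag{13}
$$
If $T<L$, this follows from (12), since $\sqrt{TL}\le L\le2\Lambda_r(z)$. Assume therefore that $T\ge L$, and take $\alpha=1/2$. Then $\alpha'\ge2^{1/k}/2\ge(1+\beta)/2$, where $\beta=1/(2k)$.

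Let $W$ be the number of successes minus the number of failures. Let $P_\beta$ be the law of independent trials with success probability $(1+\beta)/2$, and let $h=\operatorname{artanh}\beta\le0.55$. The cumulant generating function of one $\pm1$ trial under $P_\beta$ is
$$
\psi(\theta)=\log\cosh(\theta+h)-\log\cosh h .
$$
It satisfies $\psi'(0)=\beta$, $\psi''\le1$ everywhere, and $\psi''\ge1/3$ on $[0,1/2]$. For $\theta=\frac12\sqrt{L/T}\le\frac12$, it follows that
$$
T\big(\psi(2\theta)-2\psi(\theta)\big)\le L/4,\qquad T\psi(\theta)\ge T\beta\theta+L/24 .
$$

The Paley–Zygmund inequality states that $\Pr(V\ge c\,\mathbb EV)\ge(1-c)^2(\mathbb EV)^2/\mathbb EV^2$ for $V\ge0$ and $c\in(0,1)$. Apply it to $V=e^{\theta W}$ with $c=e^{-1/6}$. Since $L/24-1/6\ge L/48$, we obtain
$$
P_\beta(E)\ge\frac{\delta^{1/4}}{43},\qquad\text{where } E=\Big\{W\ge T\beta+\frac{\sqrt{TL}}{24}\Big\}.
$$

The log-likelihood ratio of $P_\beta$ with respect to fair trials is
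$$
T(h\beta-\log\cosh h)+h(W-T\beta).
$$
The first term is a Kullback–Leibler divergence, so it is nonnegative. As $h\ge\beta$, the sum is at least $\beta\sqrt{TL}/24$ on $E$. Stochastic domination and privacy now give
$$
P_\beta(E)\le P'(E)\le e^\varepsilon P(E)+\delta\le e^{\varepsilon-\beta\sqrt{TL}/24}P_\beta(E)+\delta .
$$
Here $\delta/P_\beta(E)\le43\,\delta^{3/4}\le\varepsilon/2\le1-e^{-\varepsilon}$. It follows that $\beta\sqrt{TL}/24\le2\varepsilon$, which is (13).

Together, (12) and (13) give $\sqrt{TL}+\Lambda_r(z)\le101\,\varepsilon k$. ∎

### B.2 Memoryless samplers

We prove Proposition 3.3. Let $e^{-t_j}$ be the probability of success when $j$ members report $p_1$ and the others report $p_0$. Unanimity gives $t_k=0$ and $t_0=+\infty$.

For $m\le T$, privacy applied to the event that the first $m$ rounds are successes gives
$$
e^{-mt_{j+1}}\le e^\varepsilon e^{-mt_j}+\delta .
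$$
If $t_{j+1}\le L/(2m)$, then $\delta\le\sqrt\delta\,e^{-mt_{j+1}}\le(1-e^{-\varepsilon})e^{-mt_{j+1}}$, and hence $t_j\le t_{j+1}+2\varepsilon/m$.

Follow the sequence $t_k,t_{k-1},\dots,t_0$. For any $b\in[0,L/(2m)]$, its first term exceeding $b$ lies in $(b,b+2\varepsilon/m]$. The interval $(L/(4m),L/(2m)]$ therefore contains at least $\lfloor L/(8\varepsilon)\rfloor$ of the terms $t_1,\dots,t_{k-1}$. These intervals are disjoint as $m$ ranges over the $1+\lfloor\log_2T\rfloor$ powers of two not exceeding $T$, which proves the claim. ∎
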